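# Uniformly Saturated Sets of Constraints in Linear Inequality Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of constraints of a linear inequality system is uniformly saturated when, whatever the objective, one of its members is binding at an optimal solution. If $m$ inequalities describe a full-dimensional polytope in $\mathbb R^n$, any $m-n+1$ of them form such a set. We determine when this trivial bound is asymptotically best possible: for $n\ge 20$ and $r=m-n\to\infty$, this happens exactly when $\min\{r/n,n/r\}\to0$. For $3\le r\le n$ and $L=\log(em/r)$, the saving that can be guaranteed over the trivial bound lies between constant multiples of $r/L$ and of $r(\log L)/L+\sqrt r$. The latter is, with high probability, the exact order of the saving in Gaussian systems with $m\ge3r$. For $20\le n\le r$, the guaranteed saving lies between constant multiples of $\sqrt{mn}$ and of $m^{3/4}n^{1/4}$. By polarity, these are bounds on transversal numbers of simplicial polytopes that are uniform in the dimension.

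**Key Words:** linear systems, saturation, linear optimization, transversal number, random polytopes.

**AMS subject classification:** 15A39, 52B05, 60D05, 90C05.

## 1 Introduction

Let $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ be a system of $m=|T|$ inequalities in $\mathbb R^n$. Throughout the paper its solution set $F$ is assumed to be bounded and to have nonempty interior. We call $r:=m-n$ the *excess* of $\sigma$; it is the number of equations when $\sigma$ is written in standard form in terms of its slack variables. We put $H_s:=\{x\mid a_s'x=b_s\}$ and denote by $F^*(c)$ the set of minimizers of $c'x$ on $F$.

The index $s$ is saturated for the objective $c$ if $F^*(c)\cap H_s\ne\emptyset$ (see Boot (1962) and Goberna et al. (2003)). Goberna et al. (2005) characterized the constraints that are saturated for every objective with an optimal solution. Their results show that, for $a_s\neq 0_n$, this never occurs in a full-dimensional polytope. It is therefore natural to ask how many constraints must be named, before the objective is known, to be sure that one of them is saturated.

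We say that $S\subset T$ is *uniformly saturated* (US) in $\sigma$ if for every $c\ne0_n$ there is $s\in S$ such that $F^*(c)\cap H_s\neq\emptyset$.

**Proposition 1.1.** *A set $S\subset T$ is US if and only if each extreme point of $F$ lies in $H_s$ for some $s\in S$. In particular, every set of $r+1$ indices is US.*

*Proof.* Each extreme point is the only minimizer of some nonzero objective, and each optimal set contains an extreme point. At an extreme point at least $n$ constraints are binding, so at most $r$ are slack. $\square$

Let $\operatorname{sat}\sigma$ be the least cardinality of a US set. We define the *saving* of $\sigma$ and the *guaranteed saving* by
$$\delta(\sigma):=r+1-\operatorname{sat}\sigma,\qquad \Delta(m,n):=\min_\sigma\delta(\sigma),$$
where the minimum is over all systems as above with the given $m$ and $n$. Thus $0\le\delta(\sigma)\le r$. The saving can be large: two opposite facets of a cube form a US set.

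**Remark 1.1.** A small generic perturbation of the right-hand side makes $\sigma$ nondegenerate. It does not decrease $\operatorname{sat}\sigma$, since near each old extreme point there is a new one with no additional binding constraint. By polarity, $r+1-\Delta(m,n)$ is the largest *transversal number* (the least number of vertices meeting all facets) of a simplicial $n$-polytope with at most $m$ vertices.

In this geometric form the question has been studied before. Holmsen et al. (2008) say that a finite set in $\mathbb R^d$, in general position with respect to the origin, has property $S(k)$ if any $k$ of its points extend to $d+1$ points whose convex hull contains the origin. They asked how large $k$ can be. By Gale duality, $S(k)$ corresponds to $\operatorname{sat}\sigma>k$ with $r=d+1$. Their examples come from cyclic polytopes, which give $\operatorname{sat}\sigma=\lceil r/2\rceil+1$ for even $n$, about half the trivial bound. Briggs et al. (2024) and Novik and Zheng (2024) gave further constructions and upper bounds for fixed $n$. Dobbins and Lee (2026) proved that $(\operatorname{sat}\sigma)/m$ can approach $1$ for each fixed $n\ge5$, with a number of constraints of Ackermann type. They ask for the rate of convergence and for the behaviour when the excess is small (their Questions 1.9 and 1.11). We know of no published construction that asymptotically exceeds $r/2$ when $m$ is polynomial in $n$, the usual situation in linear optimization.

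Our aim is to treat all proportions between $m$ and $n$. Logarithms are natural, and we write
$$L:=\log\frac{em}{r},\qquad \psi:=\frac{r\log L}{L}+\sqrt r .$$

**Theorem 1.1.** *There are absolute constants $\gamma,C>0$ such that:*

*(i) If $3\le r\le n$, then $\ \gamma\, r/L\le\Delta(m,n)\le C\psi$.*

*(ii) If $20\le n\le r$, then $\ \gamma\sqrt{mn}\le\Delta(m,n)\le4m^{3/4}n^{1/4}$.*

Dividing by $r$ gives the following characterization.

**Corollary 1.1.** *Along any sequence of pairs $(m,n)$ with $n\ge20$ and $r\to\infty$, the following conditions are equivalent:*

*(i) There are systems with $\operatorname{sat}\sigma=(1-o(1))(m-n+1)$.*

*(ii) $\min\{r/n,\,n/r\}\to0$.*

**Remark 1.2.** (a) For every $\varepsilon>0$ and all large $d$, the proof yields sets of only $O_\varepsilon(d)$ points in $\mathbb R^d$ with property $S(\lceil(1-\varepsilon)d\rceil)$. It also yields arbitrarily large sets with property $S(d-O(\sqrt d))$.

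(b) The bounds in Theorem 1.1 do not meet. Those in (i) differ by a factor $O(\log L)$ whenever $m\le e^{\sqrt r}$, and may differ by more for larger $m$. For Gaussian systems we prove that $\psi$ is the exact order.

Section 3 contains the lower bounds of Theorem 1.1, Sections 4 and 5 the upper bounds, and Section 6 the result on Gaussian systems.

## 2 Preliminaries

We denote by $\|\cdot\|$ the Euclidean norm of a vector and the operator norm of a matrix. A subscript $Q$ restricts a vector to the coordinates in $Q$, or a matrix to the columns in $Q$. Inequalities between vectors are componentwise. We often use $\binom mk\le(em/k)^k$, whose right-hand side increases with $k\le m$.

Let $h:=\lfloor n/2\rfloor$. By the Upper Bound Theorem (McMullen (1970)), the number of extreme points of $F$ satisfies
$$|\operatorname{extr}F|\le2\binom{r+h}{r}.\tag{1}$$

A random vector or matrix is *standard* if its entries are independent $N(0,1)$ variables. The next facts can be found in Vershynin (2018). If $f$ is a 1-Lipschitz function of a standard vector, then
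$$P(f\ge Ef+a)\le e^{-a^2/2},\qquad P(f\le Ef-a)\le e^{-a^2/2}\qquad(a\ge0).\tag{2}$$
This applies to the norm of a standard $d\times k$ matrix, whose mean is at most $\sqrt d+\sqrt k$. It also applies to the maximum of $N$ jointly Gaussian $N(0,1)$ variables. If their pairwise covariances are at most $\theta<1$, Sudakov's inequality bounds the mean of this maximum below by $2a_\theta\sqrt{\log N}$, where $a_\theta\in(0,1]$ depends only on $\theta$.

By Wendel (1962), the convex hull of $N$ independent standard vectors in $\mathbb R^d$ misses the origin with probability
$$2^{1-N}\sum_{i<d}\binom{N-1}{i}.\tag{3}$$
By Edelman (1988), the least singular value of a standard $k\times k$ matrix exceeds $1/k$ with probability tending to $1$. Finally, Gram–Schmidt orthogonalization shows that, for a standard $d\times k$ matrix $A$ with $k\le d$, $\det A'A$ is a product of independent variables $\chi^2_{d-k+1},\dots,\chi^2_d$. For integers $0<a<i/2$,
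$$E(\chi_i^2)^{-a}=\frac1{(i-2)(i-4)\cdots(i-2a)}.\tag{4}$$

Let $G$ be a standard $(r-1)\times m$ matrix with columns $g_t$, $t\in T$. Almost surely,
$$\Big\{\lambda\in\mathbb R^T\ \Big|\ G\lambda=0,\ \sum_t\lambda_t=1\Big\}$$
is an affine space of dimension $n$. The *Gaussian system* $\sigma_G$ consists of the $m$ inequalities $\lambda_t\ge0$ on this space. It is dual to a random Gale diagram in the sense of Schneider (2020).

Almost surely any $r-1$ columns of $G$ are linearly independent, so the extreme points are the solutions with exactly $r$ positive coordinates. The corresponding columns positively span $\mathbb R^{r-1}$. Hence, if $\sigma_G$ is consistent, it has a solution $\lambda>0$ and satisfies our standing assumptions.

Given $Q\subset T$, we call $R\subset T\setminus Q$ a *completion* of $Q$ if $|Q\cup R|=r$ and some combination of the $g_t$, $t\in Q\cup R$, with strictly positive coefficients vanishes. By Proposition 1.1, $Q$ is US in a consistent $\sigma_G$ if and only if it has no completion.

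## 3 Unavoidable uniform saturation

We combine (1) with double counting. For fixed $n$, the Upper Bound Theorem was used in this context by Briggs et al. (2024) and Novik and Zheng (2024), and the former obtain a slightly better exponent than the one in (ii) below. Here the constants have to be independent of $n$.

**Proposition 3.1.** *The saving $\delta=\delta(\sigma)$ of any system satisfies*
$$(m/n)^{n/2}\le2\binom{n+\delta}{n}.\tag{5}$$
*Consequently, for an absolute constant $\gamma>0$:*

*(i) $\delta\ge\gamma r/L$ if $3\le r\le n$.*

*(ii) $\delta\ge\gamma\sqrt{mn}$ if $3\le n\le r$.*

*Proof.* Let $k=r-\delta$. No set of $k$ constraints is US, so each such set is slack at some extreme point. By (1), $\binom mk\le2\binom{r+h}r\binom rk$. Since $\binom mr\binom rk=\binom mk\binom{n+\delta}n$, we get
$$2\binom{n+\delta}{n}\ge\binom mr\Big/\binom{r+h}r=\prod_{i=h+1}^n\frac{r+i}{i}\ge(m/n)^{n/2}.$$

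(i) The left-hand side of (5) is at least $2^{r/2}>2$. So $\delta\ge1$ and $2^{r/2}\le2(em/\delta)^\delta$. With $x=r/\delta$, this gives $\frac12x\log2\le\log 2+L+\log x$, whence $x=O(L)$.

(ii) Again $\delta\ge1$. Put $y=\delta/n$. From (5) and $\binom{n+\delta}n\le(n+\delta)^{n+\delta}n^{-n}\delta^{-\delta}$ we obtain
$$2^{1/6}\le2^{-1/3}\sqrt{m/n}\le(1+y)(1+1/y)^y .$$
The last expression tends to $1$ as $y\to0$, so $y$ is bounded below by a positive absolute constant. The expression is then at most $e(1+y)=O(y)$, which proves (ii). $\square$

## 4 Uniform saturation with large excess

The construction uses an idea of Dobbins and Lee (2026). A square is a feasible point with a prescribed set of binding constraints, and a perturbation that keeps these constraints binding can turn it into an extreme point. We arrange for the binding sets to be complete bipartite graphs. The counting argument of Kővári et al. (1954) then replaces the density Hales–Jewett theorem.

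**Proposition 4.1.** *If $m>n\ge20$, then $\Delta(m,n)\le4m^{3/4}n^{1/4}$.*

*Proof.* We may assume $m\ge256n$, as otherwise the bound exceeds $m$. Take disjoint sets $A,B\subset\mathbb R$ with
$$|A|=\lceil(m/n)^{1/4}\rceil\ge4,\qquad|B|=\lfloor m/|A|\rfloor\ge n.$$
Let $V$ be the space of pairs $(p,w)$, where $p$ is a real polynomial of degree at most $2h$ and $w\in\mathbb R^{n-2h}$ (so $w$ is absent if $n$ is even). Then $\dim V=n+1$. For $t=(a,b)\in A\times B$, consider the linear form
$$\ell_t(p,w):=p(a)+p(b)+\varepsilon_t'\big(p(a),\dot p(a),p(b),\dot p(b),w\big),$$
where $\dot p$ is the derivative and the vectors $\varepsilon_t$ are to be chosen. For $I\subset A$ and $J\subset B$ with $|I|=3$ and $|J|=h-3\ge7$, put
$$v_{IJ}:=\Big(\prod_{z\in I\cup J}(x-z)^2,\ 0\Big)\in V .$$
Whatever the $\varepsilon_t$ are, $\ell_t(v_{IJ})=0$ for $t\in I\times J$. If they are small enough, then $\ell_t(v_{IJ})>0$ whenever $t\notin I\times J$, and $\ell_t(1,0)>0$ for all $t$.

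We claim that, for generic $\varepsilon_t$, the forms $\ell_t$, $t\in I\times J$, have rank $n$. They are combinations of the $n$ forms $p(z),\dot p(z)$ ($z\in I\cup J$) and $w$, which are independent by Hermite interpolation. It suffices to reach rank $n$ for one choice of the $\varepsilon_t$, not necessarily small.

Each $\ell_{(a,b)}$ can be made equal to any one of $p(a),\dot p(a),p(b),\dot p(b),w$. Use at most seven pairs of $I\times J$, with distinct second components, to obtain $w$ and the six forms $p(a),\dot p(a)$, $a\in I$. Each $b\in J$ still lies in two unused pairs, which give $p(b)$ and $\dot p(b)$. This proves the claim. We fix small $\varepsilon_t$ for which it holds for all $I$ and $J$.

The forms $\ell_t$, $t\in A\times B$, span the dual of $V$, because some of them do not vanish at $v_{IJ}$. Hence the inequalities $\ell_t\ge0$ define a bounded set $F$ in the $n$-dimensional affine space $\{\sum_t\ell_t=1\}$. A multiple of $(1,0)$ is interior to $F$. A multiple of each $v_{IJ}$ is an extreme point whose binding set is exactly $I\times J$. Adding fewer than $|A|$ constraints that are never binding, we obtain a system $\sigma$ of $m$ inequalities.

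Let $S$ be US in $\sigma$. Then $Z=(A\times B)\setminus S$ contains no product $I\times J$. If $d_b$ is the number of pairs of $Z$ with second component $b$, it follows that
$$|Z|-2|B|=\sum_{b\in B}(d_b-2)\le\sum_{b\in B}\binom{d_b}3\le(h-4)\binom{|A|}3\le m^{3/4}n^{1/4}.$$
Both $|A|$ and $|B|$ are at most $m^{3/4}n^{1/4}$. Therefore $r+1-|S|\le m-|S|\le|A|+|Z|\le4m^{3/4}n^{1/4}$. $\square$

## 5 Uniform saturation with small excess

We shall show that every set of slightly fewer than $r$ constraints of $\sigma_G$ has a completion. There are two difficulties. Some sets of columns are very badly conditioned. Moreover, when $m$ is proportional to $r$, there is room for only a bounded number of independent attempts at a completion, while exponentially many sets have to be completed. Each attempt must therefore fail with exponentially small probability.

Proposition 5.1 deals with both points. The following lemma, and its use one row at a time, are adapted from Talagrand's work on the perceptron (Talagrand (2011); see also Nakajima and Sun (2023)).

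**Lemma 5.1.** *For each $\theta\in(0,1)$ there is $C_1\ge1$ with the following property. Let $X_u$, $u\in U$, be finitely many jointly Gaussian $N(0,1)$ variables with pairwise covariances at most $\theta$. Let $\tau\ge0$ and $q\ge1$ satisfy $\log|U|\ge C_1(\tau+q)$. Then, with probability at least $1-\frac12e^{-q}$,*
$$|\{u\in U\mid X_u>\sqrt\tau\}|\ge2e^{-C_1(\tau+q)}|U| .$$

*Proof.* Let $C_1=6a_\theta^{-2}+3$ and $N=\lceil\exp(6a_\theta^{-2}(\tau+q))\rceil$, so that $4N\le e^{C_1(\tau+q)}\le|U|$. By Sudakov's inequality and (2), the maximum of any $N$ of the variables is at most $\sqrt\tau$ with probability at most $N^{-a_\theta^2/2}\le\frac14e^{-q}$.

If the asserted inequality fails, fewer than $|U|/(2N)$ of the variables exceed $\sqrt\tau$. An independent, uniformly chosen $N$-subset of $U$ then misses all of them with probability at least $1/2$. So failure has probability at most $\frac12e^{-q}$. $\square$

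**Proposition 5.1.** *For each $\theta\in(0,1)$ there is $C_\theta$ with the following property. Let $Y$ be a $k\times M$ matrix with independent $N(0,\Sigma)$ columns, where all eigenvalues of $\Sigma$ are at least $1$. Let $U\subset\mathbb R^M$ be a finite set of unit vectors with $|u'v|\le\theta$ for $u\ne v$. If*
$$\log|U|\ge C_\theta(k+\log\det\Sigma),$$
*then with probability at least $1-e^{-k}$ some $u\in U$ satisfies $Yu>0$.*

*Proof.* Let $C_1$ be as in Lemma 5.1 and $\eta:=1/(4C_1+8)$. We first split $Y$ according to the sizes of the eigenvalues of $\Sigma$. Let $p\ge0$ be the least integer with $(1+\eta^2)^p\ge\|\Sigma\|$, and let $v_i:=(1+\eta^2)^{p-i}$ for $0\le i\le p$. Put
$$\Sigma_i:=\min(\Sigma,v_{i-1})-\min(\Sigma,v_i),\qquad1\le i\le p,$$
where the minimum is applied to the eigenvalues. These matrices add up to $\Sigma-I$, so we may write
$$Y=\Gamma_0+\sum_{i=1}^pY_i,\qquad Y_i=\Sigma_i^{1/2}\Gamma_i,$$
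with independent standard matrices $\Gamma_0,\dots,\Gamma_p$.

Let $W_i$ be the span of the eigenvectors of $\Sigma$ with eigenvalue greater than $v_i$. For $i\geq 1$, the matrix $\Sigma_i$ has range $W_i$, of dimension $k_i\ge1$. Its norm is at most $\eta^2v_i$, and it acts on $W_{i-1}$ as multiplication by $\eta^2v_i$. Counting the contribution of each eigenvalue,
$$D:=k+\sum_{i=1}^pk_i\le2k+\frac{\log\det\Sigma}{\log(1+\eta^2)} .$$
We choose $C_\theta$ so that the hypothesis implies $\log|U|\ge60C_1D$.

We now prune $U$ in $p+k\le D$ steps, revealing first $\Gamma_1,\dots,\Gamma_p$ and then the rows of $\Gamma_0$. Each step has a *level* $\tau\ge0$, determined by the past, and a selection rule depending on an integer $q\ge1$. The *price* of the step is the least $q\le5D$ for which the rule selects at least a fraction $e^{-C_1(\tau+q)}$ of the current set. The elements selected for that $q$ become the current set. If there is no such $q$, the price is $5D+1$. The process is *aborted* as soon as the sum of the prices exceeds $5D$, and all later prices are then $0$.

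*Steps $i=1,\dots,p$.* Put $x_i(u):=\sum_{l=1}^iY_lu\in W_i$. We maintain a bound $\|x_i(u)\|^2\le v_iE_i$ on the current set, starting from $x_0=0$ and $E_0=0$. The level of step $i$ is $\tau:=(1+\eta^2)E_{i-1}$. Write $x_{i-1}(u)=-\rho_u\sqrt{v_i}\,e_u$, where $e_u$ is a unit vector and $0\le\rho_u\le\sqrt\tau$, and set
$$X_u:=e_u'\Gamma_iu,\qquad N_u:=\|Y_iu\|^2/(\eta^2v_i).$$
The rule selects $u$ if
$$X_u>\sqrt\tau\quad\text{and}\quad N_u\le(k_i+\tau+q)/\eta .$$
If the price is $q_i\le 5D$, each selected $u$ satisfies
$$\frac{\|x_i(u)\|^2}{v_i}=\rho_u^2-2\eta\rho_uX_u+\eta^2N_u\le(1-2\eta)\tau+\eta(k_i+\tau+q_i)=:E_i,$$
since the convex function $\rho^2-2\eta\rho\sqrt\tau$ is at most $(1-2\eta)\tau$ on $[0,\sqrt\tau]$. Thus $E_i\le(1-\eta/2)E_{i-1}+\eta(k_i+q_i)$. Unless the process has been aborted, summation gives
$$\sum_{l\le i}E_l\le2\sum_{l\le i}(k_l+q_l)\le12D.\tag{6}$$
In particular, the levels of those steps that are started add up to at most $24D$.

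*Steps $p+l$, $l=1,\dots,k$.* Let $\xi_l(u)$ be the $l$-th coordinate of $x_p(u)$. For some integer $\tau\ge1$, at least a fraction $2^{-\tau}$ of the current set satisfies $\tau-1\le\xi_l(u)^2<\tau$. We take the least such $\tau$ as the level and restrict the current set to this part. We then reveal row $l$ of $\Gamma_0$ and select $u$ if $X_u:=(\Gamma_0u)_l>\sqrt\tau$. Each selected $u$ has $(Yu)_l>0$.

Any $u$ surviving the restrictions has $\sum_l\xi_l(u)^2\le E_p$, because $v_p=1$. So, by (6), the levels of these steps add up to at most $k+E_p\le13D$. The restrictions therefore cost altogether a factor of at most $e^{13D}$.

*Estimate of the prices.* Consider a step of either kind, with level $\tau$, that starts before the process is aborted. The levels up to and including $\tau$ add up to at most $37D$, and the earlier prices to at most $5D$. So the logarithm of the size of the current set is at least
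$$60C_1D-C_1(37D-\tau+5D)-13D\ge C_1(\tau+5D).$$
Given the past, the $X_u$ are $N(0,1)$ with covariances $(e_u'e_v)(u'v)$ or $u'v$, which are at most $\theta$. Hence Lemma 5.1 applies for every $1\le q\le5D$.

In a step of the first kind we also have $Ee^{N_u/4}\le2^{k_i/2}$. By Markov's inequality, the fraction of elements violating the condition on $N_u$ exceeds $e^{-C_1(\tau+q)}$ with probability at most
$$e^{C_1(\tau+q)}\,2^{k_i/2}\,e^{-(C_1+2)(k_i+\tau+q)}\le\tfrac12e^{-q}.$$
In all cases, then, the price exceeds an integer $q\ge0$ with conditional probability at most $e^{-q}$. The conditional mean of $e^{\mathrm{price}/2}$ is thus at most $\sum_{q\ge1}e^{q/2}e^{1-q}<e^{3/2}$.

It follows that the process is aborted with probability at most $e^{3D/2-5D/2}\le e^{-k}$. If it is not aborted, the final set is nonempty and its elements satisfy $Yu>0$. $\square$

The next lemma provides the set $U$.

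**Lemma 5.2.** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $j$ be a positive multiple of $4$, let $M\ge4j$, and let $Z$ be a standard $(j-1)\times M$ matrix. With probability at least $1-4e^{-j/2}$, the kernel of $Z$ contains a set $U$ of nonnegative unit vectors, each with exactly $j$ positive coordinates, such that $u'v\le\theta$ for $u\ne v$ and*
$$|U|\ge\tfrac12\big(M/(1024j)\big)^{j/2}.$$

*Proof.* A uniformly chosen set of $4j$ columns meets a given one in at least $j/2$ elements with probability at most $2^{4j}(4j/M)^{j/2}$. Hence a maximal family $\mathcal B$ of sets of $4j$ columns, with pairwise intersections smaller than $j/2$, has at least $(M/(1024j))^{j/2}$ members.

Let $\varepsilon=2^{-25}$. Call $B\in\mathcal B$ *good* if the following two conditions hold.

(a) The convex hull of the columns in $B$ contains the origin.

(b) For every $j$-subset $R\subset B$, any $j/2$ coordinates of a unit vector of $\ker Z_R$ have squared norm at least $\varepsilon$.

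By (3) and Hoeffding's inequality, (a) fails with probability at most $e^{-j/2}$. For fixed $R$, $\ker Z_R$ is a uniformly distributed line. The squared norm of $j/2$ given coordinates therefore has the $\mathrm{Beta}(j/4,j/4)$ law, which is that of the median of $j/2-1$ independent uniform variables on $[0,1]$. It is less than $\varepsilon$ with probability at most $(4\varepsilon)^{j/4}$. So (b) fails with probability at most $2^{5j}(4\varepsilon)^{j/4}\le e^{-j/2}$.

By Markov's inequality, at least half of the members of $\mathcal B$ are good with probability at least $1-4e^{-j/2}$. By Carathéodory's theorem and general position, each good set supports a nonnegative unit vector of $\ker Z$ with exactly $j$ positive coordinates. Choose one for each good set. Two of the chosen vectors share fewer than $j/2$ positive coordinates, so (b) bounds their inner product by $\theta:=\sqrt{1-\varepsilon}$. $\square$

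**Proposition 5.2.** *There are absolute constants $C_*\ge 8$ and $L_0$ with the following property. Let $j$ be the least multiple of $4$ with $j\ge C_*\psi$. If $L\ge L_0$ and $j\le r/2$, then with probability at least $1-3e^{-rL}$ the system $\sigma_G$ is consistent and $\delta(\sigma_G)\le j$.*

*Proof.* Put $k=r-j\ge r/2$. There are at most $e^{rL}$ sets $Q\subset T$ of size $k$. It suffices to show that a fixed one has no completion with probability at most $3e^{-2rL}$.

By (2), $\|G_Q\|\le4\sqrt{rL}$ except with probability $e^{-2rL}$. The determinant of $G_Q'G_Q$ is a product of independent variables $\chi_i^2$, $j\le i\le r-1$, and (4) gives $E(\chi_i^2)^{-j/4}\le(i/2)^{-j/4}$. By Markov's inequality, except with probability $e^{-2rL}$,
$$\det G_Q'G_Q\ge e^{-8rL/j}\prod_{i=j}^{r-1}\frac i2\ge e^{-8rL/j}\Big(\frac r{4e}\Big)^k .$$
We condition on a matrix $G_Q$ satisfying both bounds. Then $\Sigma:=\|G_Q\|^2(G_Q'G_Q)^{-1}$ has all its eigenvalues at least $1$, and
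$$k+\log\det\Sigma\le r\log(64e^2L)+8rL/j.\tag{7}$$

For $t\notin Q$, write
$$g_t=-G_Qy_t+z_t,\tag{8}$$
with $z_t$ orthogonal to the range of $G_Q$. The vectors $y_t$ and $z_t$ are all independent, $\|G_Q\|y_t$ has law $N(0,\Sigma)$, and $z_t$ is standard in a space of dimension $j-1$. Suppose that $u\ge0$ has support $R\subset T\setminus Q$ of size $j$, and that
$$\sum_tu_tz_t=0,\qquad\sum_tu_ty_t>0.\tag{9}$$
Then $\sum_tu_tg_t+G_Q\sum_tu_ty_t=0$, so $R$ is a completion of $Q$.

Let $M=\lceil\sqrt{mr}\rceil$. Since $\sqrt{m/r}=e^{(L-1)/2}$, for large $L_0$ the set $T\setminus Q$ contains at least $8L^2$ disjoint blocks of size $M$. Apply Lemma 5.2 to the vectors $z_t$ of one block. Except with probability $4e^{-j/2}$, it gives a set $U$ with $\log|U|\ge jL/8$, again for large $L_0$.

We have $jL\ge C_*r\log L$ and $jL\ge C_*^2rL/j$. So, for large $C_*$, (7) yields $\log|U|\ge C_\theta(k+\log\det\Sigma)$. The set $U$ is independent of the $y_t$. By Proposition 5.1, some $u\in U$ satisfies (9) except with probability $e^{-k}$.

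Thus a block contains no completion with probability at most $4e^{-j/2}+e^{-k}\le e^{-j/4}$. The blocks are independent given $G_Q$, and $j\ge r/L$. Hence all of them fail with probability at most $e^{-2L^2j}\le e^{-2rL}$. $\square$

*Proof of Theorem 1.1.* The lower bounds are Proposition 3.1, and the upper bound in (ii) is Proposition 4.1. The upper bound in (i) follows from Proposition 5.2 when $L\ge L_0$ and $j\le r/2$. Otherwise $r=O(\psi)$, because $L\ge1+\log2$, and the bound follows from $\Delta(m,n)\le r$. $\square$

## 6 Uniform saturation in Gaussian systems

Each of the two terms of $\psi$ comes from actual US sets of $\sigma_G$. The first comes from columns that lean in a common direction, and the second from columns that are almost dependent.

**Proposition 6.1.** *There are absolute constants $\gamma,C>0$ such that, with probability tending to $1$ as $r\to\infty$, uniformly in $m\ge3r$, the system $\sigma_G$ is consistent and*
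$$\gamma\psi\le\delta(\sigma_G)\le C\psi .$$

*Proof.* Consistency follows from (3), and the upper bound is obtained as in the preceding proof. If $L$ is below any fixed constant, Proposition 3.1(i) gives the lower bound. So we assume that $L$ and $r$ are large. In each of the two cases below we find a set of size $k=r-j\ge r/2$ with no completion, where $j$ has the order of $\psi$. This gives $\delta(\sigma_G)>j$.

(a) Suppose that $r(\log L)/L\ge\sqrt r$, and put $j=\lceil r\log L/(64L)\rceil\le r\log L/(32L)$. Then $\binom mj\le e^{2jL}\le L^{r/16}$.

Let $f$ be the first row of $G$. The expected number of entries $f_t\ge\sqrt L$ is at least $me^{-3L/4}\ge2r$. So, with probability tending to $1$, there is a set $Q$ of $k$ such entries. By (2) and a union bound, also with probability tending to $1$, $\|f_R\|\le4\sqrt{jL}$ for all $j$-sets $R$. We condition on such an $f$.

If $R$ completes $Q$, there is a positive unit vector $\lambda\in\ker G_{Q\cup R}$, and the first row gives $\|\lambda_Q\|_1\le4\sqrt j$. This vector lies in the kernel $\Pi$ of the other $r-2$ rows, which is a uniformly distributed plane of $\mathbb R^{Q\cup R}$. The unit vectors $v\in\Pi$ at an angle of at most $r^{-1/2}$ from $\lambda$ satisfy $\|v_Q\|_1\le5\sqrt j$. They form a fraction $1/(\pi\sqrt r)$ of the unit circle of $\Pi$.

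Let $\xi$ be standard in $\mathbb R^{Q\cup R}$. Its norm is independent of its direction, and is at most $2\sqrt r$ with probability at least $3/4$. The $\ell_1$ ball of radius $a$ in $\mathbb R^k$ has volume $(2a)^k/k!$. Therefore
$$P\big(\|\xi_Q\|_1\le5\sqrt j\,\|\xi\|\big)\le\tfrac43P\big(\|\xi_Q\|_1\le10\sqrt{jr}\big)\le\big(40e\sqrt{j/r}\big)^k\le L^{-r/8}.$$
So a given $R$ completes $Q$ with probability at most $\pi\sqrt r\,L^{-r/8}$. The probability that some $R$ does is at most $\pi\sqrt r\,L^{-r/16}\to0$.

(b) Suppose that $r(\log L)/L<\sqrt r$, so that $(\log m)/\sqrt r\to\infty$. Put $j=\lfloor\sqrt r/4\rfloor$ and $\varepsilon=m^{-j-1}$. Let $A$ consist of the first $k-1$ rows of $G$, and $B$ of the remaining $j$ rows. For a $k$-set $Q$, let $u^Q$ be a unit vector of $\ker A_Q$. Call $Q$ *regular* if:

- any set of at most $k/2$ coordinates of $u^Q$ has squared norm at most $0.99$;
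- $u^Q$ has a coordinate at least $1/k$ and a coordinate at most $-1/k$;
- $\|A_Qv\|\ge\|v\|/k$ for all $v\perp u^Q$.

A given $Q$ is regular with probability tending to $1$, by the law of large numbers and Edelman's estimate for a square submatrix. Call $Q$ *thin* if it is regular and $\|B_Qu^Q\|\le\varepsilon$. Given $A$, the vector $B_Qu^Q$ is standard in $\mathbb R^j$, so a regular set is thin with a fixed probability
$$p\ge\big(\varepsilon/(3\sqrt j)\big)^j\ge m^{-j(j+2)}\ge m^{-k/8}.$$
Hence the number $X$ of thin sets has $EX\ge\frac12\binom mkp$.

Disjoint sets are thin independently. If two regular sets share at most $k/2$ elements, their kernel vectors (extended by zeros) have inner product at most $0.99$ in absolute value. Bounding the joint Gaussian density, both sets are then thin with probability at most $2\cdot10^jp^2$. Two uniformly chosen $k$-sets share at least $i$ elements with probability at most $(k^2/m)^i$. Consequently
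$$\frac{\operatorname{Var}X}{(EX)^2}\le4\Big(2\cdot10^j\,\frac{k^2}m+\Big(\frac{k^2}m\Big)^{k/2}m^{k/8}\Big)\to0 ,$$
and $X\ge\frac12EX$ with probability tending to $1$.

Now condition on $G_Q$ for a thin $Q$, write $u=u^Q$, and fix a $j$-set $R\subset T\setminus Q$. In the decomposition (8), the $z_t$, $t\in R$, determine a unit vector $\lambda_R$ with positive first coordinate and $\sum_t\lambda_tz_t=0$. If $R$ is a completion, then $\mu:=\sum_t\lambda_ty_t>0$. Given the $z_t$, the vector $w:=G_Q\mu$ is standard in the range of $G_Q$.

Write $\mu=\alpha u+v$ with $v\perp u$. Regularity gives $\|v\|\le k\|w\|$. If $\mu>0$, it also gives $|\alpha|\le k\|v\|\le k^2\|w\|$. On the other hand, $\alpha=a'w$ with $a=G_Q(G_Q'G_Q)^{-1}u$. Since $a'G_Qu=1$ and $\|G_Qu\|\le\varepsilon$, we have $\|a\|\ge1/\varepsilon$. So $\mu>0$ forces $w/\|w\|$ to lie within $k^2\varepsilon$ of a fixed hyperplane, an event of probability at most $k^3\varepsilon$.

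Summing over $R$, a thin set has a completion with probability at most $k^3/m$. By Markov's inequality, with probability tending to $1$ fewer than $\frac12EX$ thin sets have a completion. Some thin set is then US in $\sigma_G$. $\square$
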